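\documentclass[12pt]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}

\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{procedure}{Procedure}

\begin{document}

\title{Tight Bounds for Choosing the Plan of a Set Expression from Small Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sketches of sampled streams are meant to help a query optimizer choose a plan. We ask how good the chosen plan can be. A query filters a stream of $n$ distinct elements through $k$ intersections and set differences, and every stream is sampled independently at rate $P$. Any order of the operations costs at most $k$ times as much as the best order. For $k$ intersections, fixed $P<1$, and $n$ a sufficiently large polynomial in $k$, we prove that the best factor an optimizer can guarantee is $k^{1-\gamma/4}$ up to logarithmic factors, where $\gamma=\min\{1,P/(1-P)\}$. A greedy algorithm attains it with a sketch of size polynomial in $k$, although the samples can reveal almost nothing about what the plan costs. For streams without repetitions we determine the factor up to constants: it is $\Theta(1+(k/(P\ln^3 n))^{3/4})$ when $1/\ln n\le P\le 1/2$. If the optimizer instead knows the exact joint selectivity of every set of at most $d$ operations, the factor is $\Theta(1+k/d^2)$.
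\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A_0,A_1,\ldots,A_k$ be long streams with repetitions, for example columns of $k+1$ database tables. A query such as $((A_0\cap A_1)\setminus A_2)\cap A_3$ passes the elements of $A_0$ through a sequence of filters. The order of the filters does not affect the answer, but it determines the sizes of the intermediate results. The query optimizer has to pick an order without reading the tables in full.

This is the application for which Cohen, Katzir and Yehezkel \cite{MTS} designed the MTS sketch. They sample each stream separately and estimate the cardinality of a set expression from sketches of the samples. We study the step that such estimates are meant to serve: \emph{how close to the best plan can an optimizer get when it has only these samples?}

The natural approach is to estimate the costs of the plans and take the cheapest. For long queries, accurate cost estimates do not exist. If $A_0$ has $n$ distinct elements, every plan costs between $n$ and $kn$, and the samples cannot distinguish an optimal cost of $O(n\ln^7 n)$ from one of $\Omega(kn)$ (Corollary~\ref{cor:cost}). However, an optimizer does not have to know what its plan costs. Define its \emph{ratio} as the worst-case quotient between the expected cost of its plan and the optimal cost. We determine the best possible ratio in three settings. In the first two, $n\ge k^C$ for a sufficiently large constant $C$.
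\begin{itemize}
\item \textbf{Arbitrary streams} (Theorem~\ref{thm:rep}). Fix the sampling rate $P\in(0,1)$, and let $\gamma=\min\{1,P/(1-P)\}$. Suppose that $r\ge4\ln^7n$ of the $k$ filters are intersections. Up to a factor polylogarithmic in $n$, the best ratio is
\[
\sqrt{k}+r^{1-\gamma/4}.
\]
For $k$ intersections this is $k^{7/8}$ at $P=1/3$ and $k^{3/4}$ at $P=1/2$. No fixed rate below $1$ improves on the exponent $3/4$.
\item \textbf{Streams without repetitions} (Theorem~\ref{thm:sets}). For $k$ intersections and $1/\ln n\le P\le1/2$, the best ratio is
\[
\Theta\Big(1+\Big(\frac{k}{P\ln^3n}\Big)^{3/4}\Big).
\]
In particular, a constant ratio is possible exactly when $k=O(P\ln^3n)$.
\item \textbf{Exact statistics of order $d$} (Theorem~\ref{thm:stat}). For $k$ intersections, if the optimizer knows the joint selectivity of every set of at most $d$ filters, the best ratio is $\Theta(1+k/d^2)$.
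\end{itemize}
The upper bounds come from greedy algorithms that lower the weight of a rejected element gradually, instead of deleting it. The lower bounds hold for all optimizers, whatever their time and memory.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} defines the problem and recalls an estimation technique. Section~\ref{sec:rep} gives the algorithm for arbitrary streams, and Section~\ref{sec:sets} refines it for the other two settings. Section~\ref{sec:hard} outlines the hard inputs, and Section~\ref{sec:conc} concludes. The formal statements and all proofs are in the Appendix.

\section{Related Work}\label{sec:related}

Estimating the cardinality of one stream from a sample is well understood \cite{VV11,WY19}. Polyanskiy and Wu \cite{PW} show that, for a stream of length $N$ sampled at a fixed rate, the optimal additive error is $N^{1-\gamma/2}$ up to logarithmic factors. This is where our $\gamma$ comes from. We apply their bias--variance tradeoff across the $k$ streams, to one element at a time. The same tradeoff governs lossy population recovery \cite{MS13,PSW17}. In noisy population recovery, the sample complexity in dimension $k$ is $\exp(\Theta(k^{1/3}))$ at constant accuracy \cite{DOS17,PSW17}, and our threshold $k\approx P\ln^3n$ has the same origin. The single-stream tools in Lemmas~\ref{lem:absent} and \ref{lem:pairs}(c) are versions of results of \cite{PSW17,PW}, which we prove in the form we need.

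For several streams, \cite{MTS} extends the Good--Turing sketch of \cite{CKY15} to set expressions, and \cite{RVZ17} estimates the unseen part of a union of populations. All of these works estimate a quantity. Their lower bounds do not imply that planning is hard, because two indistinguishable inputs can have very different costs and the same optimal plan.

With full information, ordering filters is the min-sum, or pipelined, set cover problem, for which the greedy algorithm has ratio $4$ \cite{FLT04,MBMW05}. Babu et al.\ \cite{BMMNW04} run this algorithm on sampled tuples whose filter outcomes are evaluated exactly. Exact evaluation needs access to the full streams $A_1,\ldots,A_k$, which our optimizer lacks. The effect of estimation errors on plans is studied in \cite{IC91,MNS09}, and optimization with sampled or interval-valued selectivities in \cite{TK15,AHW15}. We know of no earlier ratio of the form $k^{1-\Omega(1)}$ for independently sampled streams of polynomial size, and of no earlier polynomial lower bound against all optimizers in that setting.

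Linial and Nisan \cite{LN90} prove that intersections of at most $d$ sets determine the size of a union of $k$ sets up to a factor $\Theta(1+k/d^2)$. Theorem~\ref{thm:stat} is a counterpart for plans. It needs a separate argument, since the intermediate results are complements of unions and cannot be approximated within any factor from such data. Our lower bounds use a small variant of \v{S}palek's dual polynomial \cite{Spalek08}. Objectives that reward covering an element several times have been used before in approximation algorithms, for example in \cite{FW12}. We use them to control variance.

\section{Preliminaries: Query Plans and Estimation of Absence}\label{sec:prelim}

Let $x_i(e)$ be the frequency of element $e$ in $A_i$. In set operations we identify a stream with its set of distinct elements, and we write $n=\abs{A_0}$. Each entry of each stream is sampled independently with probability $P$. The frequency of $e$ in the sample $S_i$ is therefore $Y_i(e)\sim\mathrm{Bin}(x_i(e),P)$.

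The $k\ge2$ filters are divided into a set $I$ of $r$ intersections and a set $J$ of differences. Filter $i\in I$ \emph{rejects} $e$ if $x_i(e)=0$, and filter $i\in J$ rejects $e$ if $x_i(e)>0$. Let $z_i(e)$ be the indicator of rejection. A \emph{plan} $\pi$ is an ordering of the filters. Let $X_j\subseteq A_0$ be the set of elements that survive its first $j$ filters. The cost of the plan is the total input cardinality of its operators:
\[
\cost(\pi)=\sum_{j=0}^{k-1}\abs{X_j}=\sum_{e\in A_0}c_\pi(e).
\]
Here $c_\pi(e)$ is the position of the first filter that rejects $e$, or $k$ if there is none. Let $\OPT=\min_\pi\cost(\pi)$.

An \emph{optimizer} is a possibly randomized map from the multisets $S_0,\ldots,S_k$ to a plan. It knows $n$, $P$, $I$ and $J$. Its ratio is the supremum of $\E[\cost(\pi)]/\OPT$ over all inputs with $\abs{A_0}=n$. In the \emph{statistics model of order $d$} there are no samples and $n$ is unrestricted. The optimizer then receives $\abs{A_0\cap\bigcap_{i\in R}A_i}$ for every set $R$ of at most $d$ filters.

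Absence from a sample does not imply absence from the stream. The unbiased estimator of $\ind{x=0}$ from $Y\sim\mathrm{Bin}(x,P)$ is $(1-1/P)^Y$, which is unbounded for $P<1/2$. We use a smoothed estimator, in the spirit of \cite{OSW16,PSW17}. Let $L_y(t)=\sum_j\binom{y}{j}(-t)^j/j!$ be the Laguerre polynomial. For $0<\delta\le1$, define
\begin{align*}
h_\delta(y)&=\frac{\delta}{2}+\int_0^{2\ln(4/\delta)}e^{-t}L_y(t/P)\,dt,\\
B_\delta&=1+2\ln(4/\delta)\cdot(4/\delta)^{1/\gamma-1}.
\end{align*}
By Lemma~\ref{lem:absent}, $h_\delta(Y)$ estimates $\ind{x=0}$ with a bias in $[0,\delta]$, and $\abs{h_\delta}\le B_\delta$.

\section{An MTS-based Algorithm for Choosing a Plan for Arbitrary Streams}\label{sec:rep}

Table~\ref{tab:notation} collects the main notation.

\begin{table}[htb]
\centering
\begin{tabular}{|c|l|}\hline
notation & meaning\\\hline
$n$, $k$, $r$ & cardinality of $A_0$, number of filters, number of intersections\\\hline
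$P$, $\gamma$ & sampling rate, and $\min\{1,P/(1-P)\}$\\\hline
$x_i$, $Y_i$ & frequency of an element in $A_i$ and in $S_i$\\\hline
$z_i$ & indicator that filter $i$ rejects the element\\\hline
$\pi'$ & the filters placed so far, in order\\\hline
$U$, $u$ & the subsample of $S_0$ and its size\\\hline
$\varepsilon$ & $1/(14k^2)$\\\hline
\end{tabular}
\caption{Notation}\label{tab:notation}
\end{table}

\subsection{The Sketch}

We adapt the subsample part of the MTS sketch. While reading $S_0$, we keep the set $U$ of the $u$ distinct elements with the smallest values under a fully random hash function. While reading each of the other samples, we count $Y_i(e)$ for every $e\in U$. This takes one pass and $uk$ counters. If $S_0$ has fewer than $u$ distinct elements, we return an arbitrary plan.

The algorithms average statistics $g(e)$ that depend only on $Y_1(e),\ldots,Y_k(e)$. Given a bound $V\ge1$ on their second moments, we take $u=\lceil100\,k\ln k\cdot V^2/\varepsilon^4\rceil$.

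\begin{procedure}\label{proc:avg}
\textbf{(averaging a statistic $g$)}
\begin{enumerate}
\item For each $e\in U$, replace $g(e)$ by the nearest point of $[-V/\varepsilon,V/\varepsilon]$.
\item Return the mean of these $u$ numbers.
\end{enumerate}
\end{procedure}

\subsection{The Damped Greedy Algorithm}

The usual greedy algorithm gives each element the weight $\prod_{j\in\pi'}(1-z_j)$, and appends the filter that rejects the most weight. If we substitute an estimate for each $z_j$, the variance of this product can grow exponentially with the number of factors.

For differences there is an easy remedy: surviving all of them means being absent from one concatenated stream. For an intersection, we replace $1-z_j$ by $1-z_j/w$, with $w$ large enough to keep the variance of the product bounded. The resulting weight is a poor estimate of survival, because a rejected element may keep nearly all of it. But every intersection that rejects the element uses up a $1/w$ fraction of its weight, so it cannot attract the greedy choice too often.

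\begin{algorithm}\label{alg:damped}
\textbf{(choosing a plan for arbitrary streams, $r\ge2$)}
\begin{enumerate}
\item[(a)] Set $\delta=r^{-\gamma/2}$, $w=2r\delta+2\sqrt r\,B_\delta$ and $V=3(1+B_\varepsilon)^4$. Build the sketch, and let $\pi'$ be empty.
\item[(b)] Let $\widehat{z}_i=h_\delta(Y_i)$ for $i\in I$, and $\widehat{z}_i=1-h_\varepsilon(Y_i)$ for $i\in J$. For every $i\notin\pi'$, apply Procedure~\ref{proc:avg} to
\[
g=h_\varepsilon\Big(\sum_{j\in\pi'\cap J}Y_j\Big)\cdot\prod_{j\in\pi'\cap I}\Big(1-\frac{\widehat{z}_j}{w}\Big)\cdot\widehat{z}_i .
\]
\item[(c)] Append to $\pi'$ a filter with the largest result. Repeat from (b) until all filters are placed.
\end{enumerate}
\end{algorithm}

\section{A Sharper Algorithm for Streams without Repetitions and for Exact Statistics}\label{sec:sets}

To obtain the optimal ratio up to a constant, we damp the first filters much less than the others. We also replace the geometric decay of the weights by a decay that is cheaper to estimate. For an integer $D\ge1$, the formula
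\[
q_D(\cos^2\theta)=\cos^2\theta\cdot\Big(\frac{\sin D\theta}{D\sin\theta}\Big)^4
\]
defines a polynomial $q_D$ of degree $2D-1$, a form of Jackson's kernel. It satisfies
\begin{equation}\label{eq:q}
q_D(1)=1,\qquad 0\le q_D(v)\le v\min\{1,D^{-4}(1-v)^{-2}\}\quad(0\le v<1).
\end{equation}

The algorithm has a parameter $\ell\ge1$. Let $p\ge0$ be the largest integer with $2^{p+1}\le1+\min\{k,\ell\}$. We divide the positions of the plan into $p$ blocks of sizes $2,4,\ldots,2^p$, followed by one block that holds all remaining positions. Set $s_b=2^b$ and $a_b=1/4$ for $b\le p$, and set $s_{p+1}=k$. The other parameters, and the weight function $\varphi_b$ of block $b$, depend on the model:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}\hline
 & samples, no repetitions & exact statistics\\\hline
$a_{p+1}$ & $\max\{1,\sqrt{k/\ell}\}$ & $\max\{1,k/\ell\}$\\\hline
$D_b$ & $\lceil(s_b/(Pa_b^2))^{1/3}\rceil$ & $\lceil(s_b/a_b)^{1/2}\rceil$\\\hline
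$\varphi_b(W)$ & $q_{D_b}\big(e^{-W/(a_bD_b^2)}\big)$ & $q_{D_b}(1-W/s_b)$\\\hline
\end{tabular}
\end{center}
By Eq.~(\ref{eq:q}) and the inequality $e^{-y}/(1-e^{-y})^2\le y^{-2}$, in both models
\begin{equation}\label{eq:phi}
\varphi_b(0)=1,\qquad0\le\varphi_b(W)\le\min\{1,a_b^2/W^2\}\quad(1\le W\le s_b).
\end{equation}
Let $W_b(e)$ count the filters already placed in block $b$ that reject $e$.

\begin{algorithm}\label{alg:blocks}
\textbf{(choosing a plan block by block)}

Fill the positions in order. For a position in block $b$:
\begin{enumerate}
\item[(a)] Let $K_b=\prod_{c<b}\varphi_c(W_c)^{b-c}$. For every $i\notin\pi'$, compute or estimate its score, the mean of $K_b\,\varphi_b(W_b)\,z_i$ over $A_0$.
\item[(b)] Append to $\pi'$ a filter with the largest result.
\end{enumerate}
\end{algorithm}

In the statistics model we choose $\ell$ so that each score is the mean of a polynomial of degree at most $d$ in $z$. It can then be computed exactly. With samples, we apply Procedure~\ref{proc:avg} to the following statistic.

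\begin{procedure}\label{proc:unb}
\textbf{(an unbiased estimate of $K_b\,\varphi_b(W_b)\,z_i$)}
\begin{enumerate}
\item Let $\widehat z_j=1-Y_j/P$ for $j\in I$, and $\widehat z_j=Y_j/P$ for $j\in J$.
\item For each $c\le b$, expand the required power of $\varphi_c(W_c)$ as a polynomial in $e^{-W_c/(a_cD_c^2)}$. Each monomial equals $(1-\tau)^{W_c}$ for some $\tau\in[0,1)$. Replace it by $\prod_j(1-\tau\widehat z_j)$, where $j$ ranges over the filters placed in block $c$.
\item Return the product of these $b$ expressions and $\widehat z_i$.
\end{enumerate}
\end{procedure}

\section{The Hard Inputs}\label{sec:hard}

We explain informally where the exponent $3/4$ comes from, for streams without repetitions and ignoring logarithms. The proofs are in Appendices~\ref{app:hidden} and \ref{app:lower}.

A few intersections form a \emph{guard}, which rejects most elements. A fraction $\eta$ of the elements passes the guard, and the samples do not show which ones. These elements are rejected only by a secret group of $t$ filters, typically by one filter each. A plan that starts with the guard and this group costs about $1+\eta t$ per element. A plan that does not know the group costs about $\eta k$.

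The group must not stand out. The elements stopped by the guard provide cover: each other filter rejects them with a probability of about $\rho$, and we lower this probability inside the secret group to compensate. This is possible if $\eta\le t\rho$. On the other hand, the cover must not reveal which elements are stopped by the guard. The sampling noise in the number of filters that reject an element is about $\sqrt k$, so we can afford $\rho=k^{-1/2}$. Taking $t=k^{1/4}$ and $\eta=k^{-1/4}$ gives the ratio $k^{3/4}$. With repetitions the noise grows to $k^{1-\gamma/2}$, and the same calculation gives $k^{1-\gamma/4}$.

The main work is to make the compensation so exact that even $n$ elements together carry almost no information about the group.

\section{Conclusions}\label{sec:conc}

We determined how good a plan can be chosen for a chain of intersections and differences from independent samples of its streams. For streams of polynomial size and a fixed sampling rate, the samples improve on an arbitrary plan by a polynomial factor, although they may say almost nothing about costs. A polynomial loss remains at every fixed rate below $1$. Polylogarithmically many intersections already force a loss of nearly $\sqrt k$.

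These are worst-case results for long queries. We did not optimize the constants or the polynomial size of the sketch, and we report no simulations. The logarithmic gap in Theorem~\ref{thm:rep} remains open, as does the best ratio for expressions that also contain unions.

\appendix
\section*{Appendix}
\renewcommand\thesubsection{\Alph{subsection}}

We first analyze the algorithms, then construct the hard inputs, and finally state the theorems. In the sampling model we always assume $n\ge k^C$. Since $k\ge2$, increasing $C$ makes $n$ larger than any given constant.

\subsection{Survivors and Scores}

Element $e\in A_0$ appears in $S_0$ with a probability $p_e\in[P,1]$. Let $\mu$ be the distribution on $A_0$ that is proportional to $p_e$. Without repetitions $\mu$ is uniform, and we also take it to be uniform in the statistics model. Let $c^*=c_\pi$ for an optimal plan $\pi$, and let $\kappa=\E_\mu[c^*]\ge1$.

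\begin{lemma}\label{lem:surv}
Let $Z\subseteq A_0$, and suppose that each filter rejects a part of $Z$ of $\mu$-mass at most $m$. Then
\[
\mu(Z)\le tm+\mu(c^*\ge t)\ \text{ for }0<t\le k,\quad\text{and}\quad\mu(Z)\le2\sqrt{m\kappa}+\kappa/k.
\]
\end{lemma}
\begin{proof}
An element with $c^*<t\le k$ is rejected at a position smaller than $t$ in the optimal plan. There are fewer than $t$ such positions, which gives the first bound. By Markov's inequality, $\mu(Z)\le tm+\kappa/t$. Take $t=\sqrt{\kappa/m}$ if this is at most $k$. Otherwise take $t=k$ and use $km\le\sqrt{m\kappa}$.
\end{proof}

\begin{lemma}\label{lem:avg}
Suppose that $P^2n\ge2u$. Fix at most $k^{k+1}$ statistics $g$, each with $\E[g(e)^2]\le V$ for all $e$. With probability at least $1-1/k$, Procedure~\ref{proc:avg} returns a value within $3\varepsilon$ of $\sum_e\mu(e)\E[g(e)]$ for all of them.
\end{lemma}
\begin{proof}
Fix $g$. Let $B=V/\varepsilon$, let $\bar g$ be the truncated statistic, and let $m=\sum_e\mu(e)\E[\bar g(e)]$. Truncation changes each mean by at most $V/B=\varepsilon$.

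The variables $\ind{e\in S_0}(\bar g(e)-m)$ are independent, lie in $[-2B,2B]$, and their sum has mean zero. By Hoeffding's inequality \cite{Hoeffding}, the sum exceeds $\varepsilon Pn/2$ in absolute value with probability at most $2\exp(-\varepsilon^2P^2n/(32B^2))$. Also, $\abs{S_0}<Pn/2$ with probability at most $\exp(-P^2n/2)$. Outside these events, $\abs{S_0}\ge u$, and the mean of $\bar g$ over the distinct elements of $S_0$ is within $\varepsilon$ of $m$.

Given the samples, $U$ is a uniform subset of $S_0$ of size $u$. By Hoeffding's inequality for sampling without replacement, the means over $U$ and $S_0$ differ by more than $\varepsilon$ with probability at most $2\exp(-u\varepsilon^2/(2B^2))$. The total failure probability is at most $5\exp(-u\varepsilon^2/(16B^2))\le5k^{-6k}$. A union bound completes the proof.
\end{proof}

There are at most $k^{k+1}$ pairs $(\pi',i)$, so Lemma~\ref{lem:avg} covers every statistic that either algorithm might use. Suppose that the output satisfies $\E_\mu[c_\pi]\le\Gamma\kappa$ on the event of the lemma. On that event,
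\[
P\cdot\cost(\pi)\le\sum_ep_ec_\pi(e)\le\Gamma\sum_ep_ec^*(e)\le\Gamma\cdot\OPT.
\]
The failure event adds at most $n\le\OPT$ to the expected cost. The ratio is thus at most $\Gamma/P+1$, and at most $\Gamma+1$ if $\mu$ is uniform.

\subsection{Analysis of Algorithm~\ref{alg:damped}}

\begin{lemma}\label{lem:absent}
If $Y\sim\mathrm{Bin}(x,P)$, then $0\le\E[h_\delta(Y)]-\ind{x=0}\le\delta$. Moreover, $\abs{h_\delta}\le B_\delta$.
\end{lemma}
\begin{proof}
Since $\E\binom Yj=P^j\binom xj$, we have $\E[L_Y(t/P)]=L_x(t)$. Also,
\[
\int_0^\infty e^{-t}L_x(t)\,dt=\sum_j\binom xj(-1)^j=\ind{x=0}.
\]
We use the classical bound $\abs{L_x(t)}\le e^{t/2}$ for $t\ge0$ \cite{Szego}. It shows that the part of this integral beyond $2\ln(4/\delta)$ is at most $\delta/2$ in absolute value, which proves the first claim. It also bounds the integrand in the definition of $h_\delta$ by $e^{t(1/P-2)/2}\le(4/\delta)^{\max\{0,1/P-2\}}$. The last exponent equals $1/\gamma-1$.
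\end{proof}

\begin{lemma}\label{lem:damped}
If $P^2n\ge2u$, the ratio of Algorithm~\ref{alg:damped} is $O(\sqrt{k+rw}/P)$.
\end{lemma}
\begin{proof}
For a fixed element, let $\tilde z_i=\E[\widehat z_i]\in[z_i,z_i+\delta]$ for $i\in I$, and $\tilde z_i=z_i$ for $i\in J$. Define its weight, and the score of filter $i$, by
\[
\omega=\prod_{j\in\pi'\cap J}(1-z_j)\prod_{j\in\pi'\cap I}(1-\tilde z_j/w)\in[0,1],\qquad m(\pi',i)=\E_\mu[\omega\tilde z_i].
\]
The factors of $g$ depend on disjoint sets of streams, so they are independent. The sum in the first factor is binomial. Lemma~\ref{lem:absent} therefore gives $\abs{\E[g]-\omega\tilde z_i}\le4\varepsilon$. For $j\in I$,
\[
\E[(1-\widehat z_j/w)^2]\le(1-\tilde z_j/w)^2+B_\delta^2/w^2\le1+1/r .
\]
Since $B_\delta\le B_\varepsilon$, it follows that $\E[g^2]\le V$. On the event of Lemma~\ref{lem:avg}, all scores are thus estimated within $7\varepsilon$. Let $m_j$ be the score of the filter placed at position $j+1$. Every other available score at that step is at most $m_j+k^{-2}$.

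Placing filter $i$ lowers $\omega$ by $\omega\tilde z_i/w$ if $i\in I$, and by $\omega\tilde z_i$ if $i\in J$. The mean weight starts at $1$ and stays nonnegative. Hence $\sum_jm_j/w_j\le1$, where $w_j=w$ at the $r$ intersection steps and $w_j=1$ at the others. By the Cauchy--Schwarz inequality,
\[
\sum_j\sqrt{m_j}\le\sqrt{k+rw}.
\]
After $j$ steps, every element of $X_j$ has weight at least $(1-\delta/w)^r\ge1/2$. Each unplaced filter therefore rejects a part of $X_j$ of mass at most $2(m_j+k^{-2})$, and the placed filters reject none of it. By Lemma~\ref{lem:surv},
\[
\E_\mu[c_\pi]=\sum_{j=0}^{k-1}\mu(X_j)\le\kappa+3\sqrt\kappa\,\big(\sqrt{k+rw}+1\big).
\]
Since $\sqrt\kappa\le\kappa$, the lemma follows.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:blocks}}

\begin{lemma}\label{lem:blocks}
Suppose that Algorithm~\ref{alg:blocks} always picks a filter whose score is within $k^{-2}$ of the largest. Then $\E_\mu[c_\pi]=O\big(\kappa\sqrt{k\,a_{p+1}/\min\{k,\ell\}}\big)$.
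\end{lemma}
\begin{proof}
By Eq.~(\ref{eq:phi}), $\sum_{W=1}^{s_b}\varphi_b(W)\le\min\{2a_b,2a_b^2\}$, which is $1/8$ for $b\le p$. Let $M_b=\E_\mu[K_b]$, and let $m_j$ be the score of the filter placed at position $j+1$. An element contributes to $m_j$ only if this filter rejects it, and then its counter $W_b$ increases by one. Hence
\begin{equation}\label{eq:budget}
\sum_{j+1\,\in\,\text{block }b}m_j\le M_b\sum_{W=0}^{s_b}\varphi_b(W).
\end{equation}
Elements of $X_j$ have weight $1$, so each filter rejects a part of $X_j$ of mass at most $m_j+k^{-2}$.

Let $b\le p$. By Eq.~(\ref{eq:budget}), some step of block $b$ has $m_j\le\frac98M_b2^{-b}$. Apply Lemma~\ref{lem:surv} at this step with $t=2^b/9$. It shows that the survivors of blocks $1,\ldots,b$ have mass at most $M_b/8+1/k+\mu(c^*\ge2^b/9)$. For every other element, $K_{b+1}=K_b\prod_{c\le b}\varphi_c(W_c)\le K_b/8$. Thus
\[
M_{b+1}\le M_b/4+1/k+\mu(c^*\ge2^b/9).
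\]
Multiply by $2^{b+1}$ and sum over $b\le p$. Since $M_1=1$ and $2^{p+2}\le3k$, the sum $\Sigma=\sum_{b=1}^{p+1}2^bM_b$ satisfies
\[
\Sigma-2\le\Sigma/2+3+36\kappa,\qquad\text{and so}\qquad\Sigma\le82\kappa.
\]
The first $p$ blocks contribute at most $\Sigma$ to $\E_\mu[c_\pi]$, because the input of each filter in block $b$ has mass at most $M_b$. In the last block, Eq.~(\ref{eq:budget}) gives
\[
\sum_jm_j\le3a_{p+1}\cdot82\kappa/2^{p+1}=O\big(a_{p+1}\kappa/\min\{k,\ell\}\big).
\]
By Lemma~\ref{lem:surv} and the Cauchy--Schwarz inequality, this block contributes at most $\kappa+2\sqrt\kappa\,\big((k\sum_jm_j)^{1/2}+1\big)$.
\end{proof}

\begin{lemma}\label{lem:moment}
In the statistics model, every score of Algorithm~\ref{alg:blocks} is the mean of a polynomial in $z$ of degree $O(\sqrt\ell)$. For sampled streams without repetitions, Procedure~\ref{proc:unb} is unbiased and has second moment at most $(2/P)\exp(O((\ell/P)^{1/3}))$.
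\end{lemma}
\begin{proof}
A score contains $\varphi_c$ to a power of at most $p+1-c$ for $c\le p$, and $\varphi_{p+1}$ to a power of at most $1$. In the statistics model its degree is thus at most $1+2D_{p+1}+2\sum_{c\le p}(p+1-c)D_c=O(\sqrt\ell)$.

In the sampling model the $\widehat z_j$ are independent, with means $z_j$ and variances at most $1/P$. The statistic is multilinear in them, so it is unbiased.

Consider the factor that estimates $\varphi_c(W_c)^\lambda$, and omit the index $c$. The polynomial $q_D^\lambda$ has degree $\Delta\le2\lambda D$ and is bounded by $1$ on $[0,1]$. By Bernstein's growth bound for polynomials, it is bounded by $(3+2\sqrt2)^\Delta$ on the ellipse $\abs v+\abs{v-1}\le3$, which contains the unit disc. The absolute values of its coefficients therefore sum to at most $(\Delta+1)6^\Delta\le12^\Delta$. Each monomial has $\tau\le\Delta/(aD^2)\le2\lambda/(aD)$, so
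\[
\E\Big[\prod_j(1-\tau\widehat z_j)^2\Big]\le(1+\tau^2/P)^s\le\exp\Big(\frac{4\lambda^2s}{Pa^2D^2}\Big)\le e^{4\lambda^2D}.
\]
By the triangle inequality in $L^2$, the factor has second moment at most $12^{2\Delta}e^{4\lambda^2D}\le e^{14\lambda^2D}$. The factors are independent, $\E[\widehat z_i^2]\le2/P$, and
\[
D_{p+1}+\sum_{c\le p}(p+1-c)^2D_c=O((\ell/P)^{1/3}).\qedhere
\]
\end{proof}

\subsection{Indistinguishable Frequency Distributions}\label{app:hidden}

In our hard inputs, every element occurs exactly once in $A_0$. Its \emph{profile} is $(x_1,\ldots,x_k)$. Let $\Phi$ be the linear map that takes a distribution of frequencies to the distribution of the sampled frequencies.

We treat both models together. In the sampling model, set $d=\lceil9\ln n\rceil$, and call a signed measure $\sigma$ \emph{negligible} if $\Vert\Phi\sigma\Vert_1=O(n^{-3})$. In the statistics model, assume $d\ge2$, and call $\sigma$ negligible if all its marginals on at most $d$ coordinates vanish. Both properties are preserved by bounded linear combinations, by averaging, by taking marginals, and by taking a product with a measure of mass at most $1$ on other coordinates.

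\begin{lemma}\label{lem:reduce}
Let $\cD_1,\ldots,\cD_N$ be distributions of profiles whose pairwise differences are negligible. In the statistics model, assume that they have finite supports and rational masses. Suppose that each $\cD_T$ has a plan with $\E_{\cD_T}[c_\pi]\le\alpha$, while every plan has $\frac1N\sum_T\E_{\cD_T}[c_\pi]\ge\beta$. Then every optimizer has ratio at least $\beta/(4\alpha)$.
\end{lemma}
\begin{proof}
In the statistics model, realize each $\cD_T$ exactly, with a common $n$. The optimizer receives the same data for all $T$, so its ratio is at least $\beta/\alpha$.

In the sampling model, choose $T$ uniformly and draw $n$ independent profiles from $\cD_T$. Then $\E[\OPT]\le\alpha n$. By Hoeffding's inequality, except with probability $2k!\,e^{-2n/k^2}\le1/k$,
\begin{equation}\label{eq:unif}
\abs{\cost(\pi)/n-\E_{\cD_T}[c_\pi]}\le1\quad\text{for all plans }\pi.
\end{equation}
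The distributions of the output under $\cD_T$ and under $\cD_1$ are at total variation distance $O(n^{-2})\le1/k$. Since $c_\pi\le k$, the expected cost of the output is at least $(\beta-3)n$. The ratio is thus at least $\max\{1,(\beta-3)/\alpha\}$. This is at least $\beta/(4\alpha)$, because $\alpha\ge1$.
\end{proof}

The next lemma is the construction of \cite{Spalek08} with one extra node, which makes the weights decay faster.

\begin{lemma}\label{lem:nodes}
There are an absolute constant $C_0$, a finite set $\cV\subset[d^{-2},1]$ of rationals, and rational weights $\nu_v$ for $v\in\cV_0=\cV\cup\{0\}$, such that $\nu_0=1$,
\[
\sum_{v\in\cV_0}\nu_vv^j=0\quad(0\le j\le d),\qquad\text{and}\qquad\sum_{v\in\cV}\abs{\nu_v}\,vd^2\le C_0.
\]
In particular, $1\le\sum_{v\in\cV}\abs{\nu_v}\le C_0$.
\end{lemma}
\begin{proof}
Let $G=\{2,3\}\cup\{1,4,9,\ldots,d^2\}$ and $\cV=G/d^2$. For $x\in G$, set $\nu_{x/d^2}=-\prod_{y\in G\setminus\{x\}}y/(y-x)$. The identities are Lagrange interpolation at $0$. For $x=a^2$, the other squares contribute a factor of absolute value $2(d!)^2/((d-a)!(d+a)!)\le2$. The nodes $2$ and $3$ contribute $6/(\abs{a^2-2}\abs{a^2-3})=O(a^{-4})$. For $x\in\{2,3\}$, the product is $O(\prod_{a\ge2}(1-3/a^2)^{-1})=O(1)$. Hence $\sum_xx\abs{\nu_{x/d^2}}=O(1)$.
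\end{proof}

Let $F_0$ and $F_1$ be distributions of one frequency, with $F_0(0)=0$. We call $F_1(0)$ the \emph{gap} of the pair, and write $F_v=(1-v)F_0+vF_1$. The pair is \emph{$s$-hidden} if the measures
\[
\sigma_\xi=\sum_{v\in\cV_0}\nu_v\,F_{v\xi_1}\otimes\cdots\otimes F_{v\xi_s}
\]
are negligible, uniformly in $\xi\in[0,1]^s$. A hidden pair remains hidden if we decrease $s$, or if we reduce the gap by replacing $F_1$ with some $F_v$. The pair is \emph{binary} if both distributions are supported on $\{0,1\}$.

\begin{lemma}\label{lem:pairs}
For every $s\ge2$, there is an $s$-hidden pair of each of the following kinds.
\begin{enumerate}
\item[(a)] In the statistics model, a binary pair with gap $1$.
\item[(b)] In the sampling model, a binary pair with gap $\min\{1,\sqrt{(1-P)d/(6Ps)}\}$.
\item[(c)] In the sampling model with $P$ fixed, a pair with gap $\Omega(s^{-\gamma/2}/\ln s)$.
\end{enumerate}
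\end{lemma}
\begin{proof}
A marginal of $\bigotimes_iF_{v\xi_i}$ on at most $d$ coordinates is a polynomial in $v$ of degree at most $d$. Every pair is therefore hidden in the statistics model, which proves (a).

In the sampling model, let $f=\Phi F_1/\Phi F_0-1$ and $\chi^2=\E_{\Phi F_0}[f^2]$. We claim that the pair is $s$-hidden if $s\chi^2\le d/6$. The density of $\Phi\sigma_\xi$ with respect to $(\Phi F_0)^{\otimes s}$ is
\[
\sum_{R\subseteq\{1,\ldots,s\}}\Big(\sum_{v\in\cV_0}\nu_vv^{\abs R}\Big)\prod_{i\in R}\xi_if(y_i).
\]
The products are orthogonal, and the terms with $\abs R\le d$ vanish. Hence
\[
\Vert\Phi\sigma_\xi\Vert_1^2\le C_0^2\sum_{j>d}\binom sj\chi^{2j}\le C_0^2\sum_{j>d}(e/6)^j\le C_0^22^{-d}\le C_0^2n^{-6},
\]
as claimed. A binary pair with gap $\delta$ has $\chi^2=\delta^2P/(1-P)$. This proves (b), and also (c) for $P\ge1/2$.

Now let $P<1/2$. Set $t=2+\gamma(\ln(4s)+P^{-2})$ and $\zeta=1-1/t$, and define $\Delta$ by
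\[
H(y)=\sum_{x\ge0}\Delta(x)y^x=(1-y)\exp\Big(-\frac{t}{1-\zeta y}\Big).
\]
Then $\Delta(0)=e^{-t}$ and $\sum_x\Delta(x)=0$. The real part of $1/(1-y)$ is at least $1/2$ in the unit disc. Cauchy's estimate on $\abs y<1/\zeta$ therefore gives $\abs{\Delta(x)}\le3e^{-t/2}\zeta^x$. Let
\[
F_0(x)=(1-\zeta)\zeta^{x-1}\quad(x\ge1),\qquad F_1=F_0+\tfrac13(1-\zeta)e^{t/2}\Delta .
\]
These are probability distributions, and the gap is $e^{-t/2}/(3t)=\Omega(s^{-\gamma/2}/\ln s)$.

Sampling substitutes $1-P+Py$ for $y$ in a generating function. With $P'=1-\zeta(1-P)$ and $\zeta'=\zeta P/P'$, it turns $1-\zeta y$ into $P'(1-\zeta'y)$. Cauchy's estimate on $\abs y<1/\zeta'$ gives $\abs{\Phi\Delta(j)}\le3e^{-t/(2P')}(\zeta')^j$. The generating function of $\Phi F_0$ is $(1-\zeta)(1-P+Py)/(P'(1-\zeta'y))$, so $\Phi F_0(j)\ge(1-\zeta)(\zeta')^j/2$. Thus $\abs f\le2e^{t/2-t/(2P')}$. Since $P'\le P+1/t$, we have $t/P'\ge t/P-P^{-2}$. It follows that $\chi^2\le4\exp(P^{-2}-t/\gamma)\le1/s$, and the claim applies.
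\end{proof}

For $\ell$ intersection filters, let $\cE$ be the event that none of them rejects the element. A \emph{guard of size $\ell$} is a pair of distributions $\lambda^+,\lambda^-$ of their frequencies such that $\lambda^+-\lambda^-$ is negligible, $\lambda^+(\cE)\ge1/(2+2C_0)$, and $\lambda^-(\cE)\le1/k$.

\begin{lemma}\label{lem:guard}
An $\ell$-hidden pair with gap $\delta$ yields a guard of size $\ell$ if $\ell\delta/d^2\ge\ln(2C_0k)$. For a binary pair, $\ell\delta/d^2\ge\ln(2C_0)$ suffices, and the guard uses no repetitions.
\end{lemma}
\begin{proof}
The measure $\sigma=\sum_{v\in\cV_0}\nu_vF_v^{\otimes\ell}$ is negligible and has total mass zero. We have $F_0^{\otimes\ell}(\cE)=1$, and $F_v^{\otimes\ell}(\cE)\le e^{-\ell\delta/d^2}$ for $v\in\cV$. Hence $\sigma(\cE)\ge1/2$. The positive and negative parts $\sigma^\pm$ thus have a common mass in $[1/2,1+C_0]$. Let $\lambda^\pm$ be their normalizations. In general, $\sigma^-(\cE)\le C_0e^{-\ell\delta/d^2}\le1/(2k)$. For a binary pair $\cE$ is a single point, so $\sigma^-(\cE)=0$.
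\end{proof}

\subsection{Hiding a Group of Filters}\label{app:lower}

In the next two lemmas, $s$ filters outside the guard are divided into $N=\lfloor s/t\rfloor$ groups of size $t\le s$, so that $Nt\ge s/2$. Filters that belong neither to the guard nor to a group reject nothing. The good plan for $\cD_T$ starts with the guard and continues with group $T$.

\begin{lemma}\label{lem:sqrt}
If the query contains a guard of size $\ell\le k/2$, then every optimizer has ratio $\Omega(\sqrt{k/\ell})$.
\end{lemma}
\begin{proof}
Let $s=k-\ell$ and $t=\lfloor\sqrt{\ell s}\rfloor$. Under $\cD_T$, one of the $Nt$ grouped filters is chosen uniformly. The frequencies outside the guard are set to $0$ or $1$ so that, among these filters, only the chosen one rejects. The guard frequencies are drawn from $\lambda^+$ if the chosen filter is in group $T$, and from $\lambda^-$ otherwise. Each $\cD_T$ differs negligibly from the distribution that always uses $\lambda^-$.

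The good plan has expected cost at most $\ell+t/N+1\le4\ell$ per element. Now fix any plan and let $T$ be uniform. With probability $\lambda^+(\cE)/N$, the chosen filter is in group $T$ and the element passes the guard. Given this event, the chosen filter is uniform among $Nt$ filters, so its mean position is at least $Nt/2$. Lemma~\ref{lem:reduce} applies with $\alpha=4\ell$ and $\beta=\Omega(t)$.
\end{proof}

\begin{lemma}\label{lem:main}
Suppose that the query contains a guard of size $\ell$ and $s$ further intersections. Suppose also that there is an $s$-hidden pair with gap $\rho d^2$, where $0<\rho\le1/\ell$. Then every optimizer has ratio $\Omega(s\sqrt{\rho/\ell})$. If the guard and the pair use no repetitions, neither do the hard inputs.
\end{lemma}
\begin{proof}
We may assume $s^2\rho\ge\ell$, since every ratio is at least $1$. Let $t=\lfloor\sqrt{\ell/\rho}\rfloor$, so that $1\le t\le s$ and $t\rho\le1$. On the frequencies of one group, define
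\[
Q_v=\int_0^1F_{v\xi}^{\otimes t}\,d\xi .
\]
Let $\Theta$ be the restriction of $Q_{1/d^2}$ to the event that some filter of the group rejects, and let $\theta$ be its mass. Given $\xi$, each filter rejects independently with probability $\rho\xi$, and $t\rho\xi/2\le1-(1-\rho\xi)^t\le t\rho\xi$. Hence $t\rho/4\le\theta\le t\rho/2$. The event that a given filter of the group rejects has $\Theta$-mass $\rho/2$. The measure $vQ_v=\int_0^vF_y^{\otimes t}\,dy$ increases with $v$, so
\begin{equation}\label{eq:dom}
\Theta\le Q_{1/d^2}\le vd^2\,Q_v\qquad(v\in\cV).
\end{equation}

\emph{The distributions.} Let $Z=\sum_{v\in\cV}\abs{\nu_v}vd^2\in[1,C_0]$. Listing the guard first, group $T$ second, and the other groups last, define $\cD_T$ by
\begin{align}
Z\,\cD_T={}&\lambda^+\otimes\Theta\otimes Q_0^{\otimes(N-1)}\nonumber\\
&+\sum_{v\in\cV}\lambda^-\otimes\big(\abs{\nu_v}vd^2\,Q_v+\nu_v\Theta\big)\otimes Q_v^{\otimes(N-1)}.\label{eq:DT}
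\end{align}
Every term is nonnegative by Eq.~(\ref{eq:dom}). The total mass is $Z+\theta\sum_{v\in\cV_0}\nu_v=Z$, so $\cD_T$ is a probability distribution.

\emph{Indistinguishability.} The measure $\sum_{v\in\cV}\abs{\nu_v}vd^2\,\lambda^-\otimes Q_v^{\otimes N}$ does not depend on $T$. Subtracting it from Eq.~(\ref{eq:DT}) leaves
\[
(\lambda^+-\lambda^-)\otimes\Theta\otimes Q_0^{\otimes(N-1)}+\lambda^-\otimes\Theta\otimes\sum_{v\in\cV_0}\nu_vQ_v^{\otimes(N-1)}.
\]
The first term is negligible by the definition of a guard. The sum in the second term is an average of measures $\sigma_\xi$, with $\xi$ constant on each group. That term is therefore negligible too.

\emph{Costs.} Elements drawn from the first term of Eq.~(\ref{eq:DT}) have probability $\theta/Z\le t\rho$, and the good plan rejects them within $\ell+t$ steps. The other elements pass the guard with probability at most $1/k$. We may thus take $\alpha=\ell+t^2\rho+1\le3\ell$.

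Fix any plan and let $T$ be uniform. With probability $\lambda^+(\cE)\theta/Z=\Omega(t\rho)$, the element is drawn from the first term and passes the guard. Given this event, only filters of group $T$ can reject it, and each fixed filter does so with probability at most $\rho/(2\theta N)\le2/(Nt)$. It then survives the first $\lfloor Nt/4\rfloor$ filters with probability at least $1/2$, in which case $c_\pi\ge s/8$. Lemma~\ref{lem:reduce} applies with $\beta=\Omega(st\rho)=\Omega(s\sqrt{\ell\rho})$.
\end{proof}

\subsection{The Optimal Ratios}

\begin{theorem}\label{thm:rep}
Fix $P\in(0,1)$, and let $\gamma=\min\{1,P/(1-P)\}$. There is a constant $C$ such that the following holds for arbitrary streams with $n\ge k^C$ and $r\ge2$. Algorithm~\ref{alg:damped} uses $k^{O(1)}$ counters and has ratio
\[
O\big(\sqrt k+r^{1-\gamma/4}\sqrt{\ln r}\big).
\]
If $r\ge4\ln^7n$, every optimizer has ratio $\Omega\big((\sqrt k+r^{1-\gamma/4})/\ln^9n\big)$. All constants depend only on $P$.
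\end{theorem}
\begin{proof}
Both $V$ and $u$ are polynomial in $k$, so $P^2n\ge2u$ for large $C$. Since $w=O(r^{1-\gamma/2}\ln r)$, Lemma~\ref{lem:damped} gives the upper bound.

Let $\delta(s)=\Omega(s^{-\gamma/2}/\ln s)$ be the gap in Lemma~\ref{lem:pairs}(c), and let $\ell=\lceil\ln^7n\rceil\le r/2$. Then $\ell\delta(\ell)/d^2=\Omega(\ln^{3/2}n/\ln\ln n)$, which exceeds $\ln(2C_0k)$ for large $n$. By Lemma~\ref{lem:guard} there is a guard of size $\ell$, and Lemma~\ref{lem:sqrt} gives the bound $\Omega(\sqrt{k/\ell})$. Lemma~\ref{lem:main}, with $s=r-\ell$ and $\rho=\delta(s)/(\ell d^2)$, gives the bound $\Omega(r^{1-\gamma/4}/(\ell d\sqrt{\ln r}))$. The larger of the two is at least half their sum.
\end{proof}

\begin{theorem}\label{thm:sets}
There are absolute constants $c,C>0$ such that the following holds for streams without repetitions, with $n\ge k^C$ and $1/\ln n\le P\le1/2$. Algorithm~\ref{alg:blocks} with $\ell=cP\ln^3n$ has ratio
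\[
O\Big(1+\Big(\frac{k}{P\ln^3n}\Big)^{3/4}\Big).
\]
If all filters are intersections, no optimizer improves on this by more than an absolute constant factor.
\end{theorem}
\begin{proof}
For small $c$, Lemma~\ref{lem:moment} allows $V=2n^{1/4}/P$. For large $C$ we then have $\ell\ge1$ and $P^2n\ge2u$. Lemmas~\ref{lem:avg} and \ref{lem:blocks} give the upper bound.

For the lower bound, let instead $\ell=\lceil12C_1^2Pd^3\rceil$, where $C_1=1+\ln(2C_0)$. We may assume $k\ge2\ell$. Since $P\le1/2$ and $Pd\ge1$, Lemma~\ref{lem:pairs}(b) provides, for every $s\ge\ell$, an $s$-hidden binary pair with gap
\[
\sqrt{d/(12Ps)}\ge C_1d^2/\sqrt{\ell s}.
\]
For $s=\ell$, Lemma~\ref{lem:guard} turns this pair into a guard. For $s=k-\ell$, we apply Lemma~\ref{lem:main} with $\rho=1/\sqrt{\ell s}\le1/\ell$. The resulting bound is $\Omega((s/\ell)^{3/4})$.
\end{proof}

\begin{theorem}\label{thm:stat}
In the statistics model of order $d\ge1$, Algorithm~\ref{alg:blocks} with a suitable $\ell=\Theta(d^2)$ has ratio $O(1+k/d^2)$. If all filters are intersections, every optimizer has ratio $\Omega(1+k/d^2)$.
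\end{theorem}
\begin{proof}
By Lemma~\ref{lem:moment}, the statistics determine all scores if $\ell=cd^2\ge1$ for a small constant $c$. Lemma~\ref{lem:blocks} then gives the upper bound. If $cd^2<1$, we return an arbitrary plan, whose ratio is at most $k=O(k/d^2)$.

For the lower bound we may assume $d\ge2$, since more information cannot hurt. Let $\ell=\lceil C_1d^2\rceil$, with $C_1$ as above, and assume $k\ge2\ell$. Lemmas~\ref{lem:pairs}(a) and \ref{lem:guard} give a guard of size $\ell$. Apply Lemma~\ref{lem:main} with $s=k-\ell$ and $\rho=1/\ell$. All the measures in that construction then have finite supports and rational masses, as Lemma~\ref{lem:reduce} requires. The resulting bound is $\Omega(s/\ell)$.
\end{proof}

The guard alone shows that the upper bound of Theorem~\ref{thm:rep} cannot be explained by accurate cost estimates.

\begin{corollary}\label{cor:cost}
Under the assumptions of the lower bound in Theorem~\ref{thm:rep}, there are two random inputs whose samples are at total variation distance $O(n^{-2})$. With probability at least $1-1/k$, the first has $\OPT=\Omega(kn)$, and with the same probability the second has $\OPT=O(n\ln^7n)$.
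\end{corollary}
\begin{proof}
Draw the guard frequencies of all elements independently, from $\lambda^+$ in the first input and from $\lambda^-$ in the second. Let the other filters reject nothing. In the first input, every plan has $\E[c_\pi]\ge k\lambda^+(\cE)$. In the second, a plan that starts with the guard has $\E[c_\pi]\le\ell+1$. The claim follows from Eq.~(\ref{eq:unif}).
\end{proof}

\end{document}
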